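# An approximate global maximum principle on matrix Lie groups with entire frequency bands forbidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth discrete-time optimal control problems on matrix Lie groups with convex compact control sets, pointwise inequality constraints on the states, and forbidden control frequencies. Without convexity of the cost and the dynamics, the known frequency-constrained maximum principles give only a gradient condition on the Hamiltonian. We add a global condition: up to an error $O(M^{-1/3})$, an optimal control maximizes the time-summed Hamiltonian among all admissible controls that share its Fourier coefficients on a guard band of $M$ bins around the forbidden set. The forbidden set is arbitrary, and for sampled systems the constant does not depend on the number of steps. The exponent $1/3$ is sharp, and the guard band cannot be omitted. If the pass and stop bands have widths proportional to the horizon and the control constraints are uniformly strictly feasible, the comparison extends to all controls with a quadratic spectral penalty. Under the same hypotheses the frequency multiplier of the exact principle obeys a horizon-independent $\ell^{p'}$ bound for some $p'>1$.

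## I. Introduction

An actuator is limited in bandwidth as well as in amplitude, and a flexible structure must not be driven near its resonances. Such specifications remove entire bands from the spectrum of the control. In the spacecraft manoeuvre of [1], for example, about a third of the frequencies are forbidden in two torque channels, so the number of frequency constraints grows linearly with the horizon. If the cost or the actuator characteristic is not convex, the Hamiltonian may also have several local maxima in the control variable. One then wants a necessary condition that can tell them apart.

Frequency constraints entered the discrete-time Pontryagin maximum principle (PMP) in the work of Paruchuri and Chatterjee [2]. Kotpalliwar, Paruchuri, Phogat, Chatterjee and Banavar [1] combined them with the Lie group principle of [3], and theirs is the theorem strengthened here. Later work covers smooth manifolds [4] and nonsmooth dynamics [5]. Kipka and Gupta [6] treat manifolds without frequency constraints. These results test infinitesimal changes of the control, and they give maximization of the Hamiltonian only under additional convexity hypotheses. The approximate maximum principle of Mordukhovich and Shvartsman [7], [8] dispenses with convexity as the step size tends to zero, but it concerns finitely many endpoint constraints.

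Global conditions come from needle variations, and a needle has energy at every frequency. A small number of coupling constraints can be accommodated by counting dimensions, as in the Shapley–Folkman estimates of Aubin and Ekeland [9]. Counting gives no vanishing error once a fixed proportion of the spectrum is forbidden. This article treats that regime, in the smooth setting of [1] with convex compact control sets. Its contributions are the following.

- For every forbidden set we prove an approximate global maximum condition for the time-summed Hamiltonian. It applies to competitors that match the optimal control on a guard band of $M$ bins, and its error is $O(M^{-1/3})$. The exact PMP is the zero-tolerance case of the same theorem.
- For wide bands and uniformly strictly feasible control constraints, the comparison extends to all controls, with a penalty on their spectral mismatch. Under these hypotheses we also strengthen the *exact* PMP by a bound on its frequency multiplier.
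- Examples show that the rate $M^{-1/3}$ is optimal and that pointwise maximization can fail by a fixed amount however fine the sampling. They also show that the exponent in the multiplier bound must depend on the geometry of the constraints.

The constants depend on derivative bounds for the data, normalized as for a sampled system, and not on the horizon. To our knowledge, no earlier result gives a global condition for nonconvex problems with a fixed proportion of forbidden frequencies, or such a multiplier bound.

Several tools are adapted from elsewhere. The rounding argument is that of Bárány and Grinberg [10]. Analytic cut-off functions go back to Havin [11] and were developed by Bourgain [12]; here they give an error bound of Hoffman's type [13] that is uniform in the horizon. Testing only oscillations compatible with a linear constraint is the idea behind $\mathcal A$-quasiconvexity [14]. The lower bound uses a balance between interfaces and oscillation amplitude like that in [15].

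The problem is formulated in §II and the theorem is stated in §III. Its proof occupies §IV, and §V contains the examples.

## II. Problem setup

Fix a horizon $N\ge1$, put $h=1/N$, and identify $\{0,\dots,N-1\}$ with $\mathbb Z_N$. On $\mathbb Z_N$ and $\mathbb R/\mathbb Z$, the symbol $|\cdot|$ is the cyclic distance to $0$. For a vector-valued sequence $z$ we use the normalized norms
$$
\|z\|_p=\Big(h\sum_t|z_t|^p\Big)^{1/p},\qquad \|z\|_*=\max_{T\le N}\Big|h\sum_{t<T}z_t\Big|\le\|z\|_1,
$$
and $\operatorname{dist}_p$ denotes distance in $\|\cdot\|_p$.

Let $G$ be a closed subgroup of $GL(n,\mathbb R)$ with Lie algebra $\mathfrak g$. The system is
$$
q_{t+1}=q_t\,s_t(q_t,x_t),\qquad x_{t+1}=f_t(q_t,x_t,u_t),\qquad 0\le t<N, \tag{1}
$$
where $(q_t,x_t)\in G\times\mathbb R^d$, $u_t\in\mathbb R^m$, and $s_t$ takes values in $G$.

### Frequency constraints

The Fourier coefficients of channel $j$ are $\hat u^{(j)}(k)=h\sum_tu^{(j)}_te^{-2\pi ikt/N}$. A set $\Omega\subset\{1,\dots,m\}\times\mathbb Z_N$ is *symmetric* if it is invariant under $(j,k)\mapsto(j,-k)$. For such a set, $P_\Omega$ is the orthogonal projection of real sequences that retains the coefficients in $\Omega$. Its rank is $|\Omega|$.

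Let $E$ be the set of forbidden pairs. Since controls are real, we may take $E$ to be symmetric. Put $V=\ker P_E$. In [1] this subspace is written as $\{u:\sum_tF_tu_t=0\}$, so that $V^\perp$ consists of the sequences $(F_t^\top\hat\eta)_t$.

The optimal control problem is
$$
\begin{aligned}
\text{minimize}\quad&J(u)=\sum_{t=0}^{N-1}c_t(q_t,x_t,u_t)+c_N(q_N,x_N)\\
\text{subject to}\quad&(1),\qquad u_t\in U_t,\qquad u\in V,\qquad g_t(q_t,x_t)\le0\ \ (1\le t\le N),
\end{aligned}\tag{2}
$$
where:

- (2-i) the initial state $(q_0,x_0)$ is given;
- (2-ii) $s_t,f_t,c_t,g_t$ are smooth, and each $g_t$ has finitely many components, possibly none;
- (2-iii) each $U_t\subset\mathbb R^m$ is convex and compact.

We write $\mathcal U=\prod_tU_t$ and call the elements of $K=\mathcal U\cap V$ *admissible*. They need not satisfy the state constraints.

### Size of the data

Let $R_t$ be the compact set of states reached at time $t$ by controls in $\mathcal U$, and define the scaled increment
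$$
b_t(q,x,u)=N\big(q\,s_t(q,x)-q,\ f_t(q,x,u)-x,\ c_t(q,x,u)\big).
$$
The problem has *size at most* $L\ge1$ if two conditions hold. First, every $U_t$ lies in the ball of radius $L$ about $0$. Second, $b_t$, $c_N$ and each component of $g_t$ agree, near $R_t\times U_t$, $R_N$ and $R_t$ respectively, with restrictions of $C^2$ maps on the ambient Euclidean spaces whose first and second derivatives have norm at most $L$.

**Remark 1.** Every problem (2) has finite size, because $G$ is an embedded submanifold and the sets involved are compact. For a sampled system, $s_t-I$, $f_t-x$ and $c_t$ ($t<N$) are $O(h)$ in $C^2$. If moreover the reachable states stay in a fixed compact set on which $c_N$ and the components of $g_t$ are uniformly bounded in $C^2$, then $L$ is independent of $N$.

### Guard bands

Split $E$ in any way into disjoint symmetric sets $E'$ (the *bands*) and $E''$ (the *notches*), and let $r=|E''|$. The main case is $E'=E$, $r=0$. For an integer $M$ with $r<M\le N$, define
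$$
\Gamma=E''\cup\{(j,k+k'):(j,k)\in E',\ |k'|<M\},\qquad \theta_M=\Big(\frac{1+r}{M}\Big)^{1/3}. \tag{3}
$$
The second half of the theorem uses the following hypothesis, in which $0<\gamma\le1$.

**(B$_\gamma$)** There is $u^\circ\in V$ such that each $U_t$ contains the closed ball of radius $\gamma$ about $u_t^\circ$. In each channel, every maximal cyclic interval of $E'$, and every maximal cyclic interval of its complement, has at least $\gamma N$ elements.

Finally, derivatives on $G$ are left-trivialized: $\langle D_q\phi,X\rangle=\frac{d}{d\epsilon}\big|_{0}\phi(q\exp\epsilon X)$ for $X\in\mathfrak g$. We set $\langle\mathrm{Ad}^*_s\rho,X\rangle=\langle\rho,sXs^{-1}\rangle$, and $\log$ is the inverse of $\exp$ near the identity.

## III. Main result

**Theorem 1.** *Let (2) have size at most $L$. Let $u^*$ be optimal, with states $(q_t^*,x_t^*)$, and put $\bar s_t=s_t(q_t^*,x_t^*)$. For $(q,x)$ near $(q_t^*,x_t^*)$ define the Hamiltonian*
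$$
H_t(q,x,u)=\eta\,c_t(q,x,u)+\big\langle\rho_t,\log\big(\bar s_t^{-1}s_t(q,x)\big)\big\rangle+\langle\xi_t,f_t(q,x,u)\rangle,
$$
*and write*
$$
\nabla_t=D_uH_t(q_t^*,x_t^*,u_t^*),\qquad \Delta(v)=\sum_{t=0}^{N-1}\big[H_t(q_t^*,x_t^*,v_t)-H_t(q_t^*,x_t^*,u_t^*)\big].
$$
*Let either $\theta=0$, or $\theta=\theta_M$ with $\Gamma$ as in (3). Then there exist*

- *adjoint trajectories $(\rho_t)_{t=0}^{N-1}\subset\mathfrak g^*$ and $(\xi_t)_{t=0}^{N-1}\subset\mathbb R^d$,*
- *covectors $\mu_t\le0$ for $1\le t\le N$, and a scalar $\eta\le0$,*

*for which the following hold. Derivatives are evaluated along the optimal trajectory, and $C$ depends only on $L,n,d,m$.*

*(i) Non-triviality:* $\ |\eta|+\sum_t|\mu_t|_1=1$, *where $|\cdot|_1$ is the sum of the absolute values of the entries.*

*(ii) Adjoint dynamics: for $1\le t<N$,*
$$
\rho_{t-1}=\mathrm{Ad}^*_{\bar s_t^{-1}}\rho_t+D_q\big(H_t+\langle\mu_t,g_t\rangle\big),\qquad \xi_{t-1}=D_x\big(H_t+\langle\mu_t,g_t\rangle\big).
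$$

*(iii) Transversality:*
$$
\rho_{N-1}=D_q\big(\eta c_N+\langle\mu_N,g_N\rangle\big),\qquad \xi_{N-1}=D_x\big(\eta c_N+\langle\mu_N,g_N\rangle\big).
$$

*(iv) Gradient condition:* $\ \sum_t\langle\nabla_t,v_t-u_t^*\rangle\le C\theta$ *for all $v\in K$.*

*(v) Complementary slackness:* $\ 0\le\sum_t\langle\mu_t,g_t(q_t^*,x_t^*)\rangle\le C\theta^2$.

*(vi) Global maximum condition: if $\theta=\theta_M$, then*
$$
\Delta(v)\le C\theta\qquad\text{for all }v\in\mathcal U\text{ with }P_\Gamma v=P_\Gamma u^*.
$$

*Suppose in addition that* (B$_\gamma$) *holds. Then there are $p\in[8,\infty)$ and $C$, depending only on $L,n,d,m,\gamma$, such that the multipliers can be chosen to satisfy (i)–(vi) and also the following.*

*(vii) Comparison with all controls: if $\theta=\theta_M$, then*
$$
\Delta(v)\le C\theta+CM^{6p+2}\,\|P_\Gamma(v-u^*)\|_2^2\qquad\text{for all }v\in\mathcal U.
$$

*(viii) Bound on the frequency multiplier: with $p'=p/(p-1)$, there is $\lambda\in V^\perp$ such that*
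$$
\sum_t\max_{v\in U_t}\langle\nabla_t+\lambda_t,v-u_t^*\rangle\le C\theta,\qquad \|\lambda\|_{p'}\le C(1+r)\,\|\nabla\|_{p'}.
$$

**Remark 2 (the exact principle).** Take $\theta=0$. By (iv), the convex set
$$
\Big\{\Big(\sum_t\langle\nabla_t,v_t-u_t^*\rangle,\ \sum_tF_tv_t\Big):v\in\mathcal U\Big\}
$$
misses $(0,\infty)\times\{0\}$. Separate the two sets and vary one $v_t$ at a time. This gives $(\sigma,\hat\eta)\ne0$ with $\sigma\ge0$ and $\langle\sigma\nabla_t+F_t^\top\hat\eta,v-u_t^*\rangle\le0$ for all $v\in U_t$.

Multiplying our multipliers by $\sigma$ and rescaling yields the conditions of [1]. That paper assumes that $s_t$ takes values in one exponential chart and uses the term $\langle\zeta_t,\exp^{-1}s_t\rangle$. For a unique $\zeta_t$, this term has the same differential at $\bar s_t$ as ours. Under (B$_\gamma$), (viii) shows that one can take $\sigma=1$, and it bounds $\lambda_t=F_t^\top\hat\eta$.

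As in [4, Remark 4.3], our non-triviality condition includes the $\mu_t$, which [1] omits. They are needed in general. For $N=1$, $x_1=u_0\in[-1,1]$, cost $u_0$ and constraint $x_1^2\le0$, all other multipliers must vanish.

**Remark 3 (the competitors).** The controls in (vi) may be far from $u^*$ at every instant. Under (B$_\gamma$) we have $|\Gamma\setminus E|\le mM/\gamma$. Thus, for $r=0$, accuracy $O(\epsilon)$ requires an admissible competitor to match only $O(\epsilon^{-3})$ Fourier coefficients of $u^*$, whatever the horizon. The opposite choice $E'=\emptyset$, $M=N$ is informative only when few frequencies are forbidden, and we claim no novelty for that case.

**Remark 4 (dependence on the tolerance).** Without state constraints, (i)–(iii) determine the multipliers, so one adjoint trajectory serves for all $\theta$. With state constraints this can fail. Take $N$ even, $E=\emptyset$, $U_t=[0,1]$, $x_0=0$, $x_{t+1}=x_t+hu_t$, $c_t=h(3u_t-u_t^2)$ and the constraint $x_N\ge\frac12+\frac h4$. By monotonicity and strict concavity, an optimal control has $N/2$ ones, one entry $\frac14$, and zeros elsewhere. The exact conditions force $\eta=-\frac27$ and $\xi_t=\frac57$. Changing the zeros to ones then gives $\Delta=\frac1{14}-\frac h7$, which does not tend to $0$.

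**Remark 5 (scope).** We do not cover the nonconvex control sets of [4], [5] or the nonsmooth dynamics of [5]. A state equality written as two inequalities is allowed, but it makes (i)–(viii) trivially satisfiable.

## IV. Proof of the main result

The proof has four steps.

- (S-i) We expand the cost and the state constraints for perturbations that are small in mean but not in amplitude.
- (S-ii) We realize any mixture of competitors by band-limited needle variations.
- (S-iii) Under (B$_\gamma$), we show that a small violation of the frequency constraints can be repaired inside $\mathcal U$.
- (S-iv) We obtain the multipliers by separation and express them on the group.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $L,n,d,m$, and also on $\gamma$ when (B$_\gamma$) is assumed.

### (S-i): Expansion of the cost and the constraints

Append the accumulated cost to the state. Then $y_t\in\mathbb R^{n\times n}\times\mathbb R^d\times\mathbb R$ obeys $y_{t+1}=y_t+hb_t(y_t,u_t)$, where we use the extensions from §II, taken independent of the last coordinate. Put
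$$
A_t=D_yb_t(y_t^*,u_t^*),\qquad B_t=D_ub_t(y_t^*,u_t^*),\qquad \beta_t(v)=b_t(y_t^*,v)-b_t(y_t^*,u_t^*).
$$
For sequences we write $\beta(w)=(\beta_t(w_t))_t$ and $Bz=(B_tz_t)_t$.

Let $\Phi_0(w)=J(w)-J(u^*)$, and let $\Phi_i(w)$, $i\ge1$, list the components of all the state constraints along the trajectory of $w$. Each has the form $\Phi_i(w)=\phi_i(y_{t_i}(w))$ with $1\le t_i\le N$. Optimality implies
$$
\max_i\Phi_i(w)\ge0\qquad\text{for all }w\in K. \tag{4}
$$
Define row vectors by $\nu^i_t=0$ for $t\ge t_i$, by $\nu^i_{t_i-1}=D\phi_i(y^*_{t_i})$, and by $\nu^i_{t-1}=\nu^i_t(I+hA_t)$ for $1\le t<t_i$. Set $\Lambda_i(e)=h\sum_t\nu^i_te_t$.

**Lemma 1.** *For all $w,w'\in\mathcal U$, all sequences $e$ and all $i$,*
$$
|\Phi_i(w)-\Phi_i(w')|\le C\|w-w'\|_1,\qquad |\Lambda_i(e)|\le C\|e\|_*,
$$
$$
|\Phi_i(w)-\Phi_i(u^*)-\Lambda_i(\beta(w))|\le C\|w-u^*\|_1^2.
$$

*Proof.* The discrete Gronwall inequality gives $|y_t(w)-y_t(w')|\le Le^L\|w-w'\|_1$, and hence the first estimate.

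The sequence $\nu^i$ is bounded by $C$, and its increments are $O(h)$ apart from one jump. Its total variation is therefore at most $C$, and summation by parts gives the second estimate.

For the third, $\delta_t=y_t(w)-y_t^*$ satisfies $\delta_0=0$ and
$$
\delta_{t+1}=(I+hA_t)\delta_t+h\beta_t(w_t)+he_t,\qquad |e_t|\le L|\delta_t|\big(|\delta_t|+|w_t-u_t^*|\big).
$$
Thus $\|e\|_1\le C\|w-u^*\|_1^2$. Telescoping gives $D\phi_i(y^*_{t_i})\delta_{t_i}=\Lambda_i(\beta(w)+e)$, and Taylor's formula for $\phi_i$ completes the proof. ∎

### (S-ii): Band-limited needle variations

We first smooth the indicators of time intervals with the Jackson kernel.

**Lemma 2.** *Let $1\le M\le N$, and let the intervals $I_1,\dots,I_\ell$ partition $\mathbb Z_N$. There are sequences $\chi_l\ge0$ with spectrum in $\{|k|<M\}$ such that $\sum_l\chi_l=1$ and $\|\chi_l-1_{I_l}\|_1\le C/M$.*

*Proof.* Put $M_0=\lceil M/2\rceil$ and $Q_t=\big|\sum_{k=0}^{M_0-1}e^{2\pi ikt/N}\big|$. The spectrum of $Q^4$ lies in $\{|k|\le2M_0-2\}\subset\{|k|<M\}$.

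For $|t|\le N/(2M_0)$ we have $Q_t\ge2M_0/\pi$, so $\sum_tQ_t^4\ge NM_0^3/C$. Also $Q_t\le\min\{M_0,N/(2|t|)\}$, so $\sum_t|t|Q_t^4\le CN^2M_0^2$. The probability vector $\kappa$ proportional to $Q^4$ therefore satisfies $\sum_t|t|\kappa_t\le CN/M$.

Take $\chi_l=\sum_t\kappa_t1_{I_l+t}$ and use $\|1_{I_l+t}-1_{I_l}\|_1\le2h|t|$. ∎

The next lemma is the argument of [10], in a form that preserves the total sum exactly.

**Lemma 3.** *Let $\alpha$ be a point of a simplex $\Sigma$, and let $T_1,\dots,T_\ell$ be linear maps from the ambient space of $\Sigma$ to a space of dimension $D$. There are $\alpha^1,\dots,\alpha^\ell\in\Sigma$ such that:*

*(a) at most $D$ of them are not vertices;*

*(b) $\sum_lT_l(\alpha^l-\alpha)=0$;*

*(c) each partial sum $\sum_{l\le l_0}T_l(\alpha^l-\alpha)$ is a sum of at most $D$ vectors of the form $T_l(\alpha'-\alpha'')$ with $\alpha',\alpha''\in\Sigma$.*

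*Proof.* Introduce the points one at a time, each with initial value $\alpha$, and maintain (a) and (b) for the points introduced so far.

Suppose that more than $D$ of them are not vertices. The product of the relatively open faces containing these points has dimension greater than $D$. We can therefore move in this product along a line on which the sum in (b) is constant, until some point reaches a smaller face. After finitely many such moves (a) is restored. Vertices are never moved.

At the end of stage $l_0$ the partial sum up to $l_0$ vanishes, and at most $D$ of its terms change afterwards. This proves (c). ∎

**Lemma 4.** *Let $\theta=\theta_M$ and $\epsilon\ge0$. Let finitely many $v^j\in\mathcal U$, $j\ge1$, satisfy $\|P_\Gamma(v^j-u^*)\|_2\le\epsilon$, and let $\sigma_j\ge0$ sum to $1$. There is a sequence $z$ with $u^*+z\in\mathcal U$ and*
$$
\|z\|_1\le C\theta,\qquad \|P_Ez\|_2\le3M\epsilon,\qquad \Big\|\beta(u^*+z)-\theta\sum_j\sigma_j\beta(v^j)\Big\|_*\le C\theta^2.
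$$

*Proof.* Put
$$
\tau=\frac1{M\theta}=\frac{\theta^2}{1+r}\in[h,1].
$$
Divide the horizon into consecutive intervals $I_1,\dots,I_\ell$ with $\tau/2\le h|I_l|\le2\tau$. Then $\ell\le2/\tau\le2M$. Take $\chi_l$ from Lemma 2, and write $z^j=v^j-u^*$.

Apply Lemma 3 to the standard simplex with vertices $\mathbf e_0,\mathbf e_1,\dots$, the point $\alpha=(1-\theta,\theta\sigma_1,\theta\sigma_2,\dots)$, and the maps
$$
T_l\mathbf e_0=0,\qquad T_l\mathbf e_j=\Big(h\sum_{t\in I_l}\beta_t(v^j_t),\ \ h|I_l|,\ \ P_{E''}(\chi_lz^j)\Big)\quad(j\ge1).
$$
Here $D=n^2+d+2+r$, so $D\tau\le C\theta^2$. Define
$$
\zeta^l=\sum_{j\ge1}\alpha^l_jz^j,\qquad z=\sum_l\chi_l\zeta^l,\qquad \tilde z=\sum_l1_{I_l}\zeta^l.
$$
By convexity of the sets $U_t$, both $u^*+z$ and $u^*+\tilde z$ belong to $\mathcal U$.

*Size.* The second component of (b) reads $\sum_lh|I_l|(1-\alpha^l_0)=\theta$. Hence $\|\tilde z\|_1\le2L\theta$. Together with (a), it also shows that at most $2\theta/\tau+D\le C\theta/\tau$ of the $\zeta^l$ are nonzero. By Lemma 2,
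$$
\|z-\tilde z\|_1\le\frac{C\theta}{\tau M}=C\theta^2. \tag{5}
$$
In particular $\|z\|_1\le C\theta$.

*Partial sums.* If $\alpha^l$ is a vertex, then $h\sum_{t\in I_l}\beta_t(u_t^*+\tilde z_t)$ equals the first component of $T_l\alpha^l$. On each of the at most $D$ other intervals the two differ by $O(\tau)$. The first component of each partial sum in (c) is $O(D\tau)$, and an incomplete interval contributes $O(\tau)$. Therefore
$$
\Big\|\beta(u^*+\tilde z)-\theta\sum_j\sigma_j\beta(v^j)\Big\|_*\le CD\tau\le C\theta^2.
$$
Since $\beta_t$ is $L$-Lipschitz, (5) allows us to replace $\tilde z$ by $z$.

*Spectrum.* The third component of (b), together with $\sum_l\chi_l=1$, gives $P_{E''}z=\theta\sum_j\sigma_jP_{E''}z^j$. This has $\|\cdot\|_2$-norm at most $\epsilon$.

Multiplication by $\chi_l$ moves frequencies by less than $M$. Hence $P_{E'}(\chi_l\zeta^l)=P_{E'}(\chi_lP_\Gamma\zeta^l)$, which has norm at most $\epsilon$ because $0\le\chi_l\le1$. Summing over $l$ gives $\|P_Ez\|_2\le(2M+1)\epsilon$. ∎

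### (S-iii): Repairing a violation of the frequency constraints

Filtering a control can push it out of $\mathcal U$, and clipping it brings back forbidden frequencies. We instead damp it by an almost real factor with one-sided spectrum.

**Lemma 5.** *Let $0<\gamma\le1$, $p\ge8$, and let $a$ be a nonnegative sequence. There is a complex sequence $\Psi$ with spectrum in $\{0,\dots,\lfloor\gamma N/4\rfloor\}$ such that $\omega=1-\operatorname{Re}\Psi$ satisfies*
$$
0\le\omega_t\le1,\qquad |\operatorname{Im}\Psi_t|\le\tan(\pi/p)\,\omega_t,\qquad a_t|\Psi_t|\le C_\gamma\,\omega_t,\qquad \|\omega\|_p\le C_\gamma\|a\|_p,
$$
*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* If $a=0$, take $\Psi=1$. Otherwise define on $\mathbb R/\mathbb Z$
$$
W_t(s)=(1+N|s-t/N|)^{1/2},\qquad R(s)=\sum_ta_t^{p/2}\,W_t(s)^{-4}.
$$
The function $R$ is positive and Lipschitz. It is therefore the real part of the boundary values of a function $\phi$ that is analytic in the unit disc, continuous on the closed disc, and real at $0$. We have $\sum_tW_t^{-4}\le C$ and $\int W_t^{-4}\le2h$. Parseval's identity and the Cauchy–Schwarz inequality give
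$$
\int|\phi|^2\le2\int R^2\le C\|a\|_p^p, \tag{6}
$$
with an absolute constant.

Since $\operatorname{Re}\phi>0$, we may put $\psi=\phi^{2/p}$ and $\Psi^0=1/(1+\psi)$. Both $\psi$ and $1-\Psi^0=(1+1/\psi)^{-1}$ take values in the sector $|\arg|\le\pi/p$. From $\max\{1,|\psi|\}\le|1+\psi|\le1+|\psi|$ we obtain
$$
\tfrac14\min\{1,|\psi|\}\le\operatorname{Re}(1-\Psi^0)\le\min\{1,|\psi|\},\qquad |\Psi^0|\le\min\{1,1/|\psi|\}.
$$
On the circle, $|\psi|\ge R^{2/p}\ge a_tW_t^{-8/p}\ge a_t/W_t$ for every $t$. Consequently
$$
a_t|\Psi^0|\le W_t\min\{1,a_t\},\qquad \operatorname{Re}(1-\Psi^0)\ge\frac{\min\{1,a_t\}}{4W_t}. \tag{7}
$$

Let $\mathcal F$ be the Fejér kernel of degree $N_0=\lfloor\gamma N/4\rfloor$, and set
$$
\Psi_t=\int\mathcal F(s-t/N)\,\Psi^0(s)\,ds.
$$
As $\Psi^0$ is analytic, $\Psi$ has the required spectrum. The first two inequalities of the lemma hold for $\Psi^0$ and are preserved by averaging.

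Since $\mathcal F(s)\le\min\{N_0+1,\ 1/(4(N_0+1)|s|^2)\}$ and $N\le4(N_0+1)/\gamma$, the number $\overline W=\int\mathcal F\,W_0$ is bounded in terms of $\gamma$. Average (7), using Jensen's inequality for $1/W_t$. This gives
$$
a_t|\Psi_t|\le\overline W\min\{1,a_t\}\le4\overline W^{\,2}\omega_t.
$$

Finally, Jensen's inequality and $|\psi|^p=|\phi|^2$ give $\omega_t^p\le\int\mathcal F(s-t/N)|\phi(s)|^2ds$. Since $N_0<N$, we have $h\sum_t\mathcal F(s-t/N)=1$. The last inequality of the lemma now follows from (6). ∎

We shall use one classical fact. For $1<s<\infty$, the projection of sequences on $\mathbb Z_N$ onto a cyclic interval of frequencies is bounded in $\|\cdot\|_s$ by a constant depending only on $s$. This is M. Riesz's theorem combined with the Marcinkiewicz sampling inequalities [16, Ch. VII §2 and Ch. X §7].

**Lemma 6.** *Under* (B$_\gamma$) *there is $p\in[8,\infty)$, depending only on $L,m,\gamma$, such that every $w\in\mathcal U$ satisfies*
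$$
\operatorname{dist}_p(w,K)\le C(1+r)\operatorname{dist}_p(w,V), \tag{8}
$$
$$
\operatorname{dist}_1(w,K)\le C(1+r)^2\,\|P_Ew\|_2^{1/p}. \tag{9}
$$

*Proof.* After a translation by $u^\circ\in V$, each $U_t$ contains the ball of radius $\gamma$ about $0$ and lies in the ball of radius $2L$.

*Separating the band edges.* Fix a channel, and regard $E'$ as a subset of $\mathbb Z_N$. Let
$$
Z=\{(k+\tfrac12)/N:\ k\notin E',\ k+1\in E'\}\subset\mathbb R/\mathbb Z
$$
be the set of upper edges of the pass bands. By symmetry, $-Z$ is the set of lower edges. The two sets are disjoint, and the points of their union are at least $\gamma$ apart.

Choose a smooth even function $\varphi$ equal to $1$ for $|s|\le\gamma/4$ and to $0$ for $|s|\ge\gamma/2$. Put
$$
\varsigma(s)=\tfrac12+\tfrac12\sum_{s_0\in Z}\big(\varphi(s+s_0)-\varphi(s-s_0)\big).
$$
Then $\varsigma(s)+\varsigma(-s)=1$, and $\varsigma$ vanishes within distance $\gamma/4$ of $Z$.

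Let $S$ multiply the $k$-th Fourier coefficient by $\varsigma(k/N)$, channel by channel. This operator has three properties.

- It has norm at most $C(m,\gamma)$ in every $\|\cdot\|_s$, $1\le s\le\infty$. Indeed, the absolute sum of the Fourier coefficients of $\varsigma$ is bounded in terms of $\gamma$, and in each channel $S$ is the corresponding combination of cyclic shifts.
- For real $v$ we have $2\operatorname{Re}Sv=v$.
- If $P_{E'}v=0$ and $\Psi$ is as in Lemma 5, then $P_{E'}\operatorname{Re}(\Psi Sv)=0$. Indeed, $\Psi$ moves frequencies upward by at most $\gamma N/4$, the sequence $Sv$ has no frequency that close to an upper edge, and $E'$ is symmetric.

Fix $p\ge8$ so large that $2\tan(\pi/p)\|Sw\|_\infty\le\gamma/2$ whenever $\|w\|_\infty\le2L$. By the first property, this choice depends only on $L,m,\gamma$.

*Repairing the bands.* Let $v\in V$ be nearest to $w$ in $\|\cdot\|_p$, and put $e=w-v$. Apply Lemma 5 with $a_t=(4C_\gamma/\gamma)|(Se)_t|$, and set $w'=2\operatorname{Re}(\Psi Sv)$. Then $P_{E'}w'=0$ and
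$$
w'=(1-\omega)w-2\operatorname{Im}\Psi\,\operatorname{Im}Sw-2\operatorname{Re}(\Psi Se).
$$
At time $t$, each of the last two terms has norm at most $\gamma\omega_t/2$. So $w'_t$ is a convex combination of $w_t$ and a point of the ball of radius $\gamma$, with weight $\omega_t$ on the latter. It follows that $w'\in\mathcal U$ and
$$
\|w'-w\|_p\le(2L+\gamma)\|\omega\|_p\le C\|e\|_p.
$$

*Repairing the notches.* Since $P_{E''}v=0$, the number $\delta=\|P_{E''}w'\|_\infty$ is at most $r\|w'-v\|_1\le Cr\|e\|_p$. Put
$$
w''=\frac{\gamma}{\gamma+\delta}\,(w'-P_{E''}w')\in V.
$$
Each $w''_t$ is a convex combination of $w'_t$ and a point of the ball of radius $\gamma$, with weight $\delta/(\gamma+\delta)$ on the latter. Hence $w''\in K$ and $\|w''-w'\|_\infty\le C\delta$. This proves (8).

For (9), note that $E'$ has at most $1/\gamma$ maximal intervals in each channel. The classical fact above gives $\|P_Ew\|_{2p-2}\le C(1+r)$. By the Cauchy–Schwarz inequality,
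$$
\operatorname{dist}_p(w,V)\le\|P_Ew\|_p\le\|P_Ew\|_2^{1/p}\,\|P_Ew\|_{2p-2}^{1-1/p},
$$
and (9) follows from (8). ∎

### (S-iv): Separation and return to the group

**An admissible variation.** Let $\theta=\theta_M$. Put $\epsilon=0$ for the first half of the theorem and $\epsilon=M^{-3p-1}$ for the second. Define
$$
\mathcal V=\{v\in\mathcal U:\|P_\Gamma(v-u^*)\|_2\le\epsilon\}.
$$
Take $\bar v\in K$, finitely many $v^j\in\mathcal V$, and convex weights $\sigma_j$. With $z$ from Lemma 4, set
$$
w=(1-\theta)(u^*+z)+\theta\bar v\in\mathcal U.
$$
Then $\|w-u^*\|_1\le C\theta$ and $\|P_Ew\|_2\le3M\epsilon$.

There is $w'\in K$ with $\|w'-w\|_1\le C\theta^2$. If $\epsilon=0$, take $w'=w$. Otherwise (9) and $1+r\le M$ give
$$
\operatorname{dist}_1(w,K)\le CM^2(3M^{-3p})^{1/p}\le C/M\le C\theta^2.
$$

Taylor's formula at $u_t^*+z_t$ yields
$$
\beta_t(w_t)=\beta_t(u_t^*+z_t)+\theta B_t(\bar v_t-u_t^*)+O(\theta|z_t|+\theta^2).
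$$
Apply (4) to $w'$ and use Lemmas 1 and 4. We obtain
$$
\max_i\Big\{\Phi_i(u^*)+\theta\,\Lambda_i\Big(\sum_j\sigma_j\beta(v^j)+B(\bar v-u^*)\Big)+C\theta^2\Big\}\ge0,
$$
with $C$ independent of the choice of $\bar v$, $v^j$ and $\sigma_j$.

**Separation.** As these choices vary, the vectors in braces form a convex set that misses the open negative orthant. Hence there is a probability vector $(\pi_i)$ such that, for all $v\in\mathcal V$ and $\bar v\in K$,
$$
-\sum_i\pi_i\Big[\Phi_i(u^*)+\theta\,\Lambda_i\big(\beta(v)+B(\bar v-u^*)\big)\Big]\le C\theta^2. \tag{10}
$$
Put $\eta=-\pi_0$, and let the entries of $\mu_t$ be the numbers $-\pi_i$ belonging to $g_t$. This gives (i).

**Adjoints.** The row vectors $\nu_t=-\sum_i\pi_i\nu^i_t$ satisfy
$$
\nu_{t-1}=\nu_t(I+hA_t)+\mu_t^\top Dg_t,\qquad \nu_{N-1}=\eta\,D\phi_0+\mu_N^\top Dg_N. \tag{11}
$$
Their last coordinate is constantly $\eta$. Let $\xi_t$ be the $x$-component of $\nu_t$, and define $\langle\rho_t,X\rangle=\nu_t(q^*_{t+1}X,0,0)$.

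Differentiating (1) shows that $I+hA_t$ sends the tangent vector $(q_t^*X,\delta x,0)$ to
$$
\big(q^*_{t+1}(\bar s_t^{-1}X\bar s_t+\bar s_t^{-1}ds_t),\ df_t,\ dc_t\big),
$$
where the differentials are evaluated on $(q_t^*X,\delta x)$. The differential of $\log(\bar s_t^{-1}s_t)$ at $(q_t^*,x_t^*)$ is $\bar s_t^{-1}ds_t$. Evaluating (11) on tangent vectors therefore gives (ii) and (iii).

**Conditions on the control.** The group component of $b_t$ does not depend on $u$. Thus (10) reads
$$
\sum_t\langle\mu_t,g_t(q_t^*,x_t^*)\rangle+\theta\,\Delta(v)+\theta\sum_t\langle\nabla_t,\bar v_t-u_t^*\rangle\le C\theta^2. \tag{12}
$$
The first sum is nonnegative. Choosing $v=u^*$, or $\bar v=u^*$, or both, gives (iv), (vi) and (v) respectively.

Under (B$_\gamma$), the choice $\bar v=u^*$ also gives (vii) for $v\in\mathcal V$. For $v\in\mathcal U\setminus\mathcal V$, Lemma 1 gives
$$
\Delta(v)\le C\le C\epsilon^{-2}\|P_\Gamma(v-u^*)\|_2^2,
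$$
and $\epsilon^{-2}=M^{6p+2}$. This completes (vii).

**The case $\theta=0$.** Repeat the argument with an arbitrary $\theta'\in(0,1]$ in place of $\theta$, with $\mathcal V=\{u^*\}$ and $z=0$. Now $w\in K$, so Lemmas 4 and 6 are not needed. We obtain (i)–(v) with tolerance $\theta'$. Let $\theta'\to0$ along a sequence for which the probability vectors converge. The multipliers depend linearly on these vectors, so the limit satisfies (i)–(v) with $\theta=0$.

**The frequency multiplier.** Assume (B$_\gamma$), with either choice of $\theta$. Let $C_1$ be the factor $C(1+r)$ in (8), and put
$$
\mathcal B=\{\lambda\in V^\perp:\|\lambda\|_{p'}\le C_1\|\nabla\|_{p'}\}.
$$
For $w\in\mathcal U$, apply (iv) to a nearest point of $K$. Hölder's inequality and (8) give
$$
\sum_t\langle\nabla_t,w_t-u_t^*\rangle\le C\theta+NC_1\|\nabla\|_{p'}\operatorname{dist}_p(w,V).
$$
By duality, and because $u^*\in V$, the last term equals $-\min_{\lambda\in\mathcal B}\sum_t\langle\lambda_t,w_t-u_t^*\rangle$. Hence
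$$
\max_{w\in\mathcal U}\ \min_{\lambda\in\mathcal B}\ \sum_t\langle\nabla_t+\lambda_t,w_t-u_t^*\rangle\le C\theta.
$$
Both sets are convex and compact, so the minimax theorem allows us to exchange the two operations. Since $\mathcal U$ is a product, this is (viii). Theorem 1 is proved. ∎

## V. Examples

### Satellite attitude control

Consider the rigid body on $\mathrm{SO}(3)$ from [1]. The torques lie in a box centred at $0$, the momenta are bounded pointwise, and the frequencies $|k|>N/3$ are forbidden in two channels. Fix the duration of the manoeuvre and prescribe the target by inequalities. Allow any stage cost $h\,c(q,x,u)$ with $c$ smooth, for instance a nonconvex one that discourages partial thrust.

For fine sampling the size is bounded independently of $N$, and (B$_{1/4}$) holds with $r=0$ and $u^\circ=0$ for $N\ge12$. Although about $2N/3$ coefficients are forbidden, $\Gamma\setminus E$ has at most $4(M-1)$ elements. Every admissible torque profile that matches the optimal one on these coefficients satisfies $\Delta(v)\le CM^{-1/3}$.

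### Sharpness of the rate

In the remaining examples $G$ is trivial, $r=0$, and the control space $\mathbb R^2$ is identified with $\mathbb C$.

**Proposition 1.** *There are absolute constants $L$ and $c>0$ with the following property. Whenever $5\mid N$ and $1\le M\le N/20$, there is a problem of size at most $L$ that satisfies* (B$_{1/5}$) *and has an optimal control $u^*$ such that all multipliers obeying (i)–(iii) give*
$$
\max\{\Delta(v):v\in\mathcal U,\ P_\Gamma v=P_\Gamma u^*\}\ge cM^{-1/3}.
$$

*Proof.* Let $U_t$ be the closed unit disc, and forbid $|k|>N/5$ in both channels. Write
$$
u_t=a_te_t,\qquad e_t=e^{2\pi i(N/5-M)t/N}.
$$
Then $u\in V$ exactly when $a$ has spectrum in $[M-2N/5,\,M]$.

Put $\delta=c_0M^{-1/3}$, where $c_0\le1/5$ will be a small absolute constant. The states start at $0$ and obey
$$
x^{(1)}_{t+1}=x^{(1)}_t+h|a_t|^2,\qquad x^{(2)}_{t+1}=x^{(2)}_t+h\operatorname{Re}a_t.
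$$
Impose $\pm x^{(2)}_t-\delta x^{(1)}_t\le0$ for $t\ge N/5$, and minimize
$$
J=h\sum_t|a_t|^2|a_t^2-1|^2-\delta h\sum_{t\ge2N/5}|a_t|^2+\big(x^{(1)}_N\big)^2.
$$
The size is bounded by an absolute constant, and (B$_{1/5}$) holds.

*The control $u^*=0$ is optimal.* Suppose that a feasible control has $J<0$. Let $\chi_t\in\{-1,0,1\}$ be nearest to $a_t$, and put
$$
\mathcal E=\|a-\chi\|_2^2,\qquad X=h\sum_{t\ge2N/5}|a_t|^2\le x^{(1)}_N.
$$
The first sum in $J$ is at least $\mathcal E/16$. Hence $J<0$ implies $X>0$ and $x^{(1)}_N<\delta$, and therefore
$$
\mathcal E<16\delta X,\qquad |x^{(2)}_t|\le\delta^2\quad(t\ge N/5). \tag{13}
$$
The sequence $\chi$ is real, and $\hat a(k)=0$ for $M<k\le N/2$. Thus $\sum_{|k|>M}|\hat\chi(k)|^2\le2\mathcal E$.

For an integer $\tau\ge0$ let
$$
Y(\tau)=\|\chi_{\cdot-\tau}-\chi\|_2^2=4\sum_k|\hat\chi(k)|^2\sin^2(\pi k\tau/N).
$$
Split this sum as $Y_{\rm lo}+Y_{\rm hi}$, according to whether $|k|\le M$ or $|k|>M$. Then $Y_{\rm hi}\le8\mathcal E$.

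A difference $y$ of two values of $\chi$ satisfies $|y|\le y^2\le2|y|$. The triangle inequality in $\|\cdot\|_1$ therefore gives
$$
Y(\tau_1+\dots+\tau_l)\le2\big(Y(\tau_1)+\dots+Y(\tau_l)\big). \tag{14}
$$
Let $\tau\le\tau_0=\lfloor N/(20M)\rfloor$. Since $|\sin4s|\ge3|\sin s|$ for $|s|\le\pi/20$, we have
$$
9Y_{\rm lo}(\tau)\le Y(4\tau)\le8Y(\tau).
$$
Hence $Y(\tau)\le9Y_{\rm hi}(\tau)\le72\mathcal E$. As $\tau_0\ge N/(40M)$, a second use of (14) gives
$$
Y(\tau)\le144\,(1+160M\delta^2)\,\mathcal E\qquad\text{for }0\le\tau\le4\delta^2N.
$$

Let $\mathcal A$ be the cyclic average over the most recent $\lceil4\delta^2N\rceil\le N/5$ instants. It is a contraction in $\|\cdot\|_2$, so the last estimate yields
$$
\|\chi-\mathcal A\operatorname{Re}a\|_2^2\le C(1+M\delta^2)\mathcal E.
$$
For $t\ge2N/5$, the second inequality in (13) gives $|(\mathcal A\operatorname{Re}a)_t|\le\frac12$, and hence $|\chi_t|\le2|\chi_t-(\mathcal A\operatorname{Re}a)_t|$. Consequently
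$$
X\le C(1+M\delta^2)\mathcal E\le16C(c_0+c_0^3)X,
$$
with $C$ absolute. For small $c_0$ this contradicts $X>0$.

*The Hamiltonian gap.* Conditions (ii) and (iii) give $\xi^{(1)}_t=\delta\sum_{s>t}|\mu_s|_1$. The controls $\pm e$ belong to $\mathcal U$ and satisfy $P_\Gamma e=0$. By (i),
$$
\frac{\Delta(e)+\Delta(-e)}2=\frac35\,\delta|\eta|+\delta\sum_{s\ge N/5}\frac sN\,|\mu_s|_1\ge\frac\delta5.\qquad∎
$$

Taking $M=1$ gives, for arbitrarily large $N$, an admissible control with $\Delta(v)\ge c$. Adding $\langle\lambda_t,u\rangle$ to $H_t$ with $\lambda\in V^\perp$ does not change this value. Thus the guard band in (vi) and the penalty in (vii) cannot be dropped. Nor can any frequency multiplier restore pointwise maximization with a summed error that tends to zero.

### Dependence of the multiplier exponent on the geometry

**Proposition 2.** *For every $p\in(1,\infty)$ there are $\gamma>0$ and a sequence of problems of bounded size satisfying* (B$_\gamma$) *with the following property. For any choice of $\lambda\in V^\perp$ obeying the first inequality of (viii) with $\theta=0$, the ratio $\|\lambda\|_{p'}/\|\nabla\|_{p'}$ tends to infinity.*

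*Proof.* Fix an integer $j>p$ and let $4j\mid N$. Forbid $|k|>N/(4j)$ in both channels, and write $u_t=a_te^{-2\pi it/(4j)}$. Define $U_t$ by requiring $a_t$ to lie in the closed sector
$$
|a_t|\le1,\qquad |\arg a_t|\le\pi/(3j),
$$
and at $t=0$ require also $\operatorname{Re}a_0\ge\frac12$. Take trivial dynamics, no state constraints, and $J=h\sum_t\operatorname{Re}a_t$. The sequence $a\equiv\frac34$ shows that (B$_{1/(2j)}$) holds.

For admissible $u$, the spectrum of $a$ lies in $[0,N/(2j)]$. Hence $h\sum_ta_t^j=\hat a(0)^j$. Since $\operatorname{Re}(a_t^j)\ge|a_t|^j/2$, it follows that $|\hat a(0)|^j\ge2^{-j-1}h$. The mean $\hat a(0)$ lies in the same sector, so $J(u^*)\ge N^{-1/j}/8$.

Here $\eta=-1$ and $|\nabla_t|=h$. Test the first inequality of (viii) with the element of $\mathcal U$ given by $a_0=\frac12$ and $a_t=0$ for $t\ne0$. Using $\lambda\perp u^*$, we get $J(u^*)-h/2\le|\lambda_0|/2$. Therefore
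$$
\frac{\|\lambda\|_{p'}}{\|\nabla\|_{p'}}\ge N^{1/p}|\lambda_0|\ge\tfrac14N^{1/p-1/j}-N^{1/p-1}\longrightarrow\infty.\qquad∎
$$

So no exponent $p'>1$ in (viii) works for all $\gamma$. We do not claim that the dependence on $r$, or the power of $M$ in (vii), is optimal.
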